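# Mistaking Rounding for Control in Discretized Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuous control problem is often replaced by a Markov decision process (MDP) on a grid with $n$ cells per axis. We show that the planner can mistake rounding for control, on every sufficiently fine grid, once the horizon is a large enough multiple of $\log n$. For each $\eta\in(0,1/4)$ we construct a deterministic system of dimension $O(\log(1/\eta))$, with four controls and rewards in $[0,1]$, whose uniformly sampled MDP promises at least $1-2\eta$ in every cell. Its controller earns at most $\eta$ from all but an $\eta$ fraction of initial states, while the robust controller of Bagnell, Ng and Schneider earns at least $1-3\eta$. We then study an area-preserving planar system with an interval of controls and Gaussian noise $K$ cells wide, on fine grids and over horizons much longer than $\log n$. The MDP overestimates the value for every fixed $K\ge0$, whether it is built by sampling or by bilinear interpolation. For large $K$ its error is $\exp(-\Theta(K^2))$, and the error of the robust bound is $\Theta(1/K)$. Refinement at fixed $K$ removes neither error.

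## 1 Introduction

A planner with a discrete sensor must decide what to assume about the position of the state within a cell. The usual assumption is that the position is uniform and is drawn afresh at each step. This produces a finite MDP, and the question is how far its predictions can be trusted.

[Bagnell *et al.*, 2001] compare this approach with robust value iteration, which lets an adversary choose the position. On the mountain-car problem they observe that the MDP is sharply optimistic even on fine grids. They attribute the errors to switches in the optimal policy, expect them on $O(1/\delta)$ cells of a planar grid of side $\delta$, and remark that noise should help. If this picture held in general, the caution of the robust method would be needed only on a thin set.

The approximation theory supports some optimism. Discretization converges for a fixed discount factor [Bertsekas, 1975; Whitt, 1978]. For average reward it converges under ergodicity assumptions [Saldi *et al.*, 2017], which [Kara and Yüksel, 2023] weaken to Wasserstein contraction, or to minorization with weak continuity. These assumptions exclude deterministic chaotic systems. [Gracia and Lahijanian, 2026] study when refinement makes an uncertain-MDP abstraction tight, and [arXiv:2612.23350] treats the limit of grid-based dynamic programming near an unstable equilibrium.

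Without controls, uniform sampling is the method of [Ulam, 1960]. [Blank, 2001] gives a discontinuous interval map on which it fails. Closest to our planar example, [Blank *et al.*, 2002] show that it can produce spurious eigenvalues for automorphisms of the torus, although it preserves their invariant volume, and they repair the spectrum by adding noise.

The failure studied here comes from optimization. It is known that tiny perturbations can steer a chaotic orbit [Ott *et al.*, 1990] and prescribe its symbolic itinerary [Hayes *et al.*, 1993]. We apply that idea to the rounding error. A control that cannot steer the real system may still change how its state is rounded, and the MDP then believes that it can steer.

Section 3 uses this effect to produce errors of nearly the whole reward range, on nearly the whole state space, at horizons of order $\log n$. That order is the smallest possible for Lipschitz systems. Section 4 determines how much noise removes the effect in a planar system whose true optimal policy has no switches at all.

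## 2 Models of a Discrete Sensor

The state space is a product of circles $\mathbb T=\mathbb R/\mathbb Z$ and unit intervals, cut into cubes of side $1/n$, with $n\ge2$. A cell is named by its center, and $[z]$ denotes the center of the cell containing $z$. Control $a$ earns $R(z,a)$ and moves the state to $F_a(z)+\sigma W$, where $W$ is standard Gaussian. We take $\sigma>0$ only on the torus.

Values are normalized as $(1-\gamma)E\sum_t\gamma^tR(z_t,a_t)$, and $H=1/(1-\gamma)$ is the horizon. The optimal value with exact observations is $V^*$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute except in Proposition 1.

### 2.1 Sampled and Robust Models

**Definition 1** *The* sampled MDP *has the cells as states. In cell $q$, control $a$ earns $R(q,a)$ and leads to $[F_a(Z)+\sigma W]$, with $Z$ uniform in the cell. Its optimal value is $\hat V$.*

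**Definition 2** *The* robust bound *is the solution of*
$$\underline V(q)=\sup_a\ \inf_{z}\Big\{(1-\gamma)R(z,a)+\gamma E\,\underline V([F_a(z)+\sigma W])\Big\},$$
*where $z$ ranges over the closed cell $q$. A* robust controller *chooses a maximizing control.*

This is the robust value iteration of [Bagnell *et al.*, 2001], with the reward also evaluated at the adversary's point. The true state is always among the adversary's choices, so a robust controller earns at least $\underline V([z])$ from $z$.

We will estimate values by the standard device of a potential.

**Lemma 1** *Let $h$ be a bounded function on cells, and let $\rho_t=R_t+h(q_{t+1})-h(q_t)$, where $R_t$ is the reward at time $t$. Under any policy and any adversary, the value differs from $(1-\gamma)\sum_t\gamma^tE\rho_t$ by at most $2\|h\|_\infty/H$.*

*Proof:* Use $\sum_t\gamma^t(h(q_{t+1})-h(q_t))=-h(q_0)+(1-\gamma)\sum_t\gamma^th(q_{t+1})$. ■

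### 2.2 Short Horizons

The following classical estimate shows where a counterexample must be sought.

**Proposition 1** *Suppose $R$ is bounded and $R(\cdot,a)$ and $F_a$ are Lipschitz, uniformly in $a$. Then*
$$\sup_z|\hat V([z])-V^*(z)|\le C\big(e^{-c(\log n)/H}+n^{-1/2}\big),$$
*with constants independent of $n$ and $\gamma$. In particular, the error tends to zero if $H=o(\log n)$.*

*Proof:* Let $\ell\ge2$ be a common Lipschitz constant. By induction, the true $t$-step optimal value is $2\ell^t$-Lipschitz. The $t$-th backup therefore adds at most $C\ell^t/n$ to the difference between the two finite-horizon values. Truncating after $T$ steps gives total error $C(\gamma^T+\ell^T/n)$. Take $T=\lfloor\log n/(2\log\ell)\rfloor$. ■

## 3 Steering by Rounding

Fix $\eta\in(0,1/4)$ and an even integer $d\ge96$, to be chosen below.

**Example 1** *The state is $(x,y)\in\mathbb T\times[0,1]^d$, and there is no noise. For $a\in\{-1,0,1\}$ put $\kappa_{a,k}=(2-(-1)^ka)/6$, and let*
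$$y_k'=\kappa_{a,k}\,y_k,\qquad x'=2x+\sum_{k=1}^d(-1)^k(2-\kappa_{a,k})\,y_k .$$
*The reward is $\max(0,1-\|u\|/\eta^2)$, where $u=x+\sum_k(-1)^ky_k$ and $\|\cdot\|$ is distance to the nearest integer. A fourth control,* stop, *ends the motion and pays $1-3\eta$ at that step and every later one.*

The three moving controls are nonsingular linear maps, and each gives $u'=2u$. The choice among them therefore has no effect on any reward.

**Theorem 1** *For some $d=O(\log(1/\eta))$, all $n\ge2d/\eta^3$ and all $H\ge4(\log_2n)/\eta$, the following hold in Example 1.*

1. *$\hat V\ge1-2\eta$ in every cell, even if the stop control is removed.*
2. *Every optimal policy of the sampled MDP has true value at most $\eta$, outside a set of initial states of volume at most $\eta$.*
3. *Every robust controller has true value at least $1-3\eta$ from every state.*

*Proof:* We exhibit a policy with memory that does well in the sampled MDP without stopping. Its value is a lower bound on $\hat V$.

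Index the cells along each axis by $0,\dots,n-1$. Since $\kappa_{a,k}\le1/2$, a $y$-index $j$ is followed by one that is at most $\lfloor j/2\rfloor$. After $t_0=\lceil\log_2n\rceil$ steps all $y$-indices are zero, and they remain so. From then on, the $x$-index evolves modulo $n$ by
$$i'=2i+\Big\lfloor2U_0+\sum_k(-1)^k(2-\kappa_{a,k})U_k\Big\rfloor,$$
with $U_0,\dots,U_d$ independent and uniform on $[0,1]$.

The expression inside the floor is $1+a\mu+Z$. Here $\mu=d/12$, and $Z$ is a sum of $d+1$ independent centered variables with values in $[-1,1]$. Thus
$$i'=2i+a\mu+\zeta,\qquad|\zeta|\le|Z|+1\le d+2 .$$
By Hoeffding's inequality, $|\zeta|>\mu/4$ has probability at most $p=2e^{-cd}$, whatever the past and the control. The term $a\mu$ is the control created by rounding.

Put $b=3\mu/4=d/16$, and let $J$ be the least integer with $n2^{-J}\le2b$. Then $1\le J\le t_0$ and $2^J<n/b$. From time $t_0$ on, the policy maintains a target $\theta_t\in2^{-J}\mathbb Z/\mathbb Z$ such that
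$$i_t=n\theta_t+\xi_t\pmod n,\qquad|\xi_t|\le b .$$
Initially the lattice point nearest to $i_{t_0}/n$ will do.

Since $|2\xi_t|\le3\mu/2$, the policy can choose $a$ with $|2\xi_t+a\mu|\le\mu/2$. If $|\zeta_t|\le\mu/4$, it sets $\theta_{t+1}=2\theta_t$, which preserves the bound on $\xi$. Otherwise it takes the lattice point nearest to $i_{t+1}/n$.

The correction $\Delta_t=\theta_{t+1}-2\theta_t$ is nonzero with probability at most $p$, and
$$\|\Delta_t\|\le(\mu/2+d+2+b)/n\le2d/n .$$
Every lattice point is sent to zero by $J$ doublings. So for $t\ge2t_0$,
$$\theta_t=\sum_{l<J}2^l\Delta_{t-1-l},\qquad E\|\theta_t\|\le2^J\cdot\frac{2dp}{n}\le32p .$$

At the center of the current cell, $u=(i_t+1/2)/n$, and hence $E\|u\|\le32p+d/n$. Choose $d=O(\log(1/\eta))$ so that $32p\le\eta^3/2$. Then $E\|u\|\le\eta^3$, and the expected reward is at least $1-\eta$. For every $\gamma$ we obtain
$$\hat V\ge\gamma^{2t_0}(1-\eta). \tag{1}$$
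The assumption on $H$ gives $\gamma^{2t_0}\ge1-2t_0/H\ge1-\eta$, which proves part 1.

Because $1-2\eta>1-3\eta$, an optimal policy of the sampled MDP never stops. In the true system, all policies that never stop have the same value, determined by $u_t=2^tu_0$. Doubling preserves the uniform distribution, so this value has mean $\eta^2$ over the state space. Markov's inequality gives part 2.

Finally, the stop control guarantees $\underline V\ge1-3\eta$, which gives part 3. ■

Without the stop control, $V^*$ has mean $\eta^2$. If $H\ge\varepsilon\log n$ for a fixed $\varepsilon>0$, the factor $\gamma^{2t_0}$ in (1) stays bounded away from zero, independently of $\eta$. Taking $\eta$ small then gives an error that does not vanish. The condition $H=o(\log n)$ in Proposition 1 therefore cannot be relaxed.

Adding time-extended versions of the moving controls does not repair the MDP. They can only increase $\hat V$, and they leave $u'=2u$ unchanged.

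## 4 Noise in a Planar System

Example 1 is dissipative, and it draws $y$ to a corner of the grid, where rounding is biased. The next example has neither feature. Let
$$A=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad\lambda=\frac{3+\sqrt5}2,$$
and let $e_+,e_-$ be unit eigenvectors of $A$ for $\lambda$ and $1/\lambda$.

**Example 2** *The state lies in $\mathbb T^2$, the controls are $a\in[-1,1]$, and*
$$z'=Az+ae_-+\sigma W,\qquad R(z,a)=\cos(2\pi z_1)-11|a| .$$
*We write $\sigma=K/n$. The choice $K=0$ gives one deterministic system for all $n$.*

The grid may have any offset, so its centers are $q_0+n^{-1}\mathbb Z^2$. We treat two discretizations at once. With $U$ uniform on $[-\frac12,\frac12]^2$, let
$$q'=[Aq+ae_-+Y/n],\qquad Y=BU+KW,\qquad B\in\{A,I\}. \tag{2}$$
The case $B=A$ is the sampled MDP. The case $B=I$ is bilinear interpolation between centers, a standard alternative (see [Munos and Moore, 2002]). In this section $\hat V$ is the optimal value of either model.

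Under each constant control, both models leave the uniform distribution invariant, as the true system does.

**Theorem 2** *There are absolute constants $c,C,K_0$ and a nondecreasing function $n_0$ such that the following hold in Example 2, for every $\gamma$ and every cell $q$. Write $\mathcal E=C(\log n)/H$.*

1. *The constant control $a=0$ is optimal, and $\|V^*\|_{L^2}\le H^{-1/2}$.*
2. *$|\hat V(q)|\le Ce^{-cK^2}+\mathcal E$ for all $K\ge0$.*
3. *$\hat V(q)\ge e^{-C(1+K^2)}-\mathcal E$ for all $K\ge0$ and $n\ge n_0(K)$.*
4. *$-C/K-\mathcal E\le\underline V(q)\le-c/K+\mathcal E$ whenever $K_0\le K\le n$.*

**Corollary 1** *In Example 2, let $n\to\infty$ and $H/\log n\to\infty$, with $K$ depending on $n$. Then $\hat V([\cdot])-V^*\to0$ in $L^2$ if and only if $K\to\infty$.*

*Proof:* Parts 1 and 2 give sufficiency. Along a subsequence on which $K$ is bounded, parts 1 and 3 keep the error away from zero. ■

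For $K>0$ the sensor process is nearly Markovian in the sense of [Bagnell *et al.*, 2001]. The Gaussian next-state laws from two points of one cell have relative entropy at most $\lambda^2/K^2$. By convexity and data processing, the next-cell law after any history is within relative entropy $\epsilon=7/K^2$ of the sampled MDP. For small $\epsilon$, the two methods thus have limiting errors $e^{-\Theta(1/\epsilon)}$ and $\Theta(\sqrt\epsilon)$.

### 4.1 The True Value

Write $\chi_k(z)=e^{2\pi ik\cdot z}$, $k_j=A^j(1,0)^\top$ and $\Lambda=\{\pm k_j:j\ge0\}$. Orient $e_+$ so that $\alpha=k_0\cdot e_+>0$. Then
$$k_j\cdot e_+=\alpha\lambda^j,\qquad|k_j\cdot e_-|\le\lambda^{-j},\qquad\alpha\lambda^j\le|k_j|\le\lambda^j .$$
In particular,
$$|(k-k')\cdot e_+|\ge c|k'|\quad\text{for distinct }k,k'\in\Lambda. \tag{3}$$
The charge for control is chosen so that
$$2\pi\sum_{j\ge0}\lambda^{-j}<11. \tag{4}$$

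*Proof of part 1:* Fix the noise sequence. A control $a$ displaces the state $j+1$ steps later by $a\lambda^{-j}e_-$. By (4), its total benefit is at most its cost, so $a=0$ is optimal.

Put $\nu_j=\exp(-2\pi^2\sigma^2\sum_{l<j}|k_l|^2)$. Then
$$V^*(z)=(1-\gamma)\sum_j\gamma^j\nu_j\cos(2\pi k_j\cdot z).$$
Orthogonality of the cosines gives the norm bound. ■

### 4.2 The Rounding Error

Let $s=s(a)=n(Aq_0+ae_--q_0)$ modulo $\mathbb Z^2$, and let $N_s=\operatorname{round}(s+Y)-s$. Equation (2) becomes $q'=Aq+ae_-+N_s/n$. With $\psi_s(\omega)=E\chi_\omega(N_s)$, symmetry of $A$ gives
$$E\chi_k(q')=\chi_{Ak}(q)\,\chi_k(ae_-)\,\psi_s(k/n),\qquad k\in\mathbb Z^2. \tag{5}$$
Define
$$S(\omega)=\prod_{r=1}^2\frac{\sin\pi\omega^{(r)}}{\pi\omega^{(r)}},\qquad\Phi(\omega)=S(\omega)S(B\omega)e^{-2\pi^2K^2|\omega|^2},$$
where $\omega^{(1)},\omega^{(2)}$ are the coordinates of $\omega$. The first identity below is the usual Fourier description of a quantizer; see [Sripad and Snyder, 1977].

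**Lemma 2** *For $m\in\mathbb Z^2$,*
$$\int_{\mathbb T^2}\psi_s(\omega)\chi_m(s)\,ds=\Phi(\omega-m),\qquad|\psi_s(\omega)-\psi_{s'}(\omega)|\le16|\omega|\,|s-s'| .$$

*Proof:* Since $s+N_s$ is an integer vector, $\chi_m(s)=\chi_{-m}(N_s)$. For uniform $s$, the vector $N_s-Y$ is uniform on $[-\frac12,\frac12]^2$ and independent of $Y$. Thus $N_s$ has characteristic function $\Phi$, which proves the identity.

As $B$ is an integer matrix of determinant one, $Y$ is uniform modulo $\mathbb Z^2$. Hence $E\|\operatorname{round}(s+Y)-\operatorname{round}(s'+Y)\|_1=\|s-s'\|_1$. It follows that $E|N_s-N_{s'}|\le(1+\sqrt2)|s-s'|$, which gives the inequality. ■

The function $S$ is Lipschitz, vanishes on $\mathbb Z^2\setminus\{0\}$, and satisfies $|S(\omega)|\le\min(1,C/|\omega|)$. Therefore, for integer $m\ne0$,
$$|\Phi(\omega)|\le\min(1,C|\omega|^{-2})\,e^{-2\pi^2K^2|\omega|^2},\qquad|\Phi(\omega-m)|\le C|\omega|\,e^{-2\pi^2K^2|\omega-m|^2}. \tag{6}$$

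Now set
$$\omega_j=k_j/n,\qquad w_j=\prod_{l<j}\Phi(\omega_l),\qquad h(q)=\sum_{j\ge0}w_j\cos(2\pi k_j\cdot q).$$
By (6), $|w_j|\le\min(1,C|\omega_j|^{-2})$. Since $|\omega_j|$ grows geometrically,
$$\|h\|_\infty\le C\log n,\qquad\sum_j|w_j||\omega_j|\le C. \tag{7}$$

Let $\rho(q,a)=R(q,a)+Eh(q')-h(q)$, and define
$$D(q,s)=\operatorname{Re}\sum_{j\ge0}w_j\,\chi_{k_{j+1}}(q)\big(\psi_s(\omega_j)-\Phi(\omega_j)\big).$$
Substitute (5) into $\rho$ and use $w_{j+1}=w_j\Phi(\omega_j)$. Replacing each factor $\chi_{k_j}(ae_-)$ by $1$ changes the sum by at most $11|a|$, by (4). Consequently
$$D(q,s(a))-22|a|\le\rho(q,a)\le D(q,s(a)). \tag{8}$$
By Lemma 2 and (7), $D(q,\cdot)$ has mean zero and is $C$-Lipschitz.

### 4.3 The MDP Estimate

*Proof of part 2:* For $K<1$ use $|\hat V|\le1$. Let $K\ge1$. Lemma 2 gives the absolutely convergent series
$$\psi_s(\omega)-\Phi(\omega)=\sum_{m\ne0}\Phi(\omega-m)\chi_{-m}(s).$$
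For $|\omega|\le1/2$, (6) bounds this by $C|\omega|e^{-cK^2}$. If $|\omega_j|>1/2$, then $j\ge1$, and the factor $\Phi(\omega_{j-1})$ gives $|w_j|\le C|\omega_j|^{-2}e^{-cK^2}$.

Summing over $j$ yields $|D|\le Ce^{-cK^2}$. Apply Lemma 1 with (7) and (8), using all policies for the upper bound and $a=0$ for the lower bound. ■

For part 3 we find a Fourier coefficient of $D$ that the planner can exploit. We then show that it is large on a positive fraction of the steps.

*Proof of part 3:* Fix $m=(1,0)$, and put $G(q)=\int D(q,s)\chi_m(s)\,ds$. Since $D(q,\cdot)$ is real with mean zero, for a suitable phase $\vartheta$ we have
$$|G(q)|=\int D(q,s)\big(1+\cos(2\pi m\cdot s+\vartheta)\big)\,ds\le\max_sD(q,s). \tag{9}$$
Lemma 2 gives $G=\sum_{k\in\Lambda}g_k\chi_k$, where $g_{\pm k_0}=0$ and $g_{\pm k_{j+1}}=\frac12w_j\Phi(\omega_j\mp m)$. By (6),
$$\sum_k|g_k|\,(1+|k|/n)\le C. \tag{10}$$

*One coefficient is large.* Assume $n\ge100$. Let $j$ be the largest index with $|\omega_j|\le1/100$, and put $k_*=k_{j+1}$. Then $n/100<|k_*|\le\lambda n/100$.

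For $l<j$ we have $\Phi(\omega_l)\ge\exp(-C(1+K^2)|\omega_l|^2)$, so $w_j\ge e^{-C(1+K^2)}$. The first coordinate of $\omega_j$ and both coordinates of $A\omega_j$ lie in $[c,0.03]$. The second coordinate of $\omega_j$ lies in $[0,0.01]$. Since $Am=(2,1)$, it follows that $|S(\omega_j-m)|\ge c$ and $|S(B\omega_j-Bm)|\ge c$. Hence
$$|g_{k_*}|\ge\beta:=e^{-C(1+K^2)}. \tag{11}$$

*The policy.* The slope of $e_-$ is irrational. So there are numbers $\varepsilon_n\to0$, with $\varepsilon_n\ge n^{-1/2}$ and independent of $q_0$, such that $\{s(a):|a|\le n^{-1/2}\}$ is $\varepsilon_n$-dense in $\mathbb T^2$. To *aim at* $s$ means to choose such a control with $s(a)$ within $\varepsilon_n$ of $s$.

At each step the policy tosses a fair coin. On heads it aims at a maximizer of $D(q,\cdot)$. On tails it aims at a uniformly random $s$. By (8), (9) and the Lipschitz bound on $D$,
$$E[\rho\mid q]\ge\tfrac12|G(q)|-C\varepsilon_n. \tag{12}$$

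*The policy visits cells where $G$ is large.* Let $\Pi$ be the transition operator of a tails step. Equation (5) and Lemma 2 give
$$\|\Pi\chi_k-\Phi(k/n)\chi_{Ak}\|_\infty\le C\varepsilon_n\big(|k|/n+|k\cdot e_-|\big).$$
Since $\Pi$ does not increase the supremum norm, iterating $L\ge1$ times gives
$$\|\Pi^L\chi_k\|_\infty\le|\Phi(A^{L-1}k/n)|+C\varepsilon_n\big(\lambda^L|k|/n+|k\cdot e_-|\big).$$

Apply this to $k-k_*$, for $k\in\Lambda\setminus\{k_*\}$. By (3) its expanding component has size at least $cn$, so the first term is at most $C\lambda^{-2L}$. Its contracting component has size at most $2$. With (10) and (11), we obtain in every cell
$$\Pi^L|G|\ge|\Pi^L(G\chi_{-k_*})|\ge\beta-C\lambda^{-2L}-C\lambda^L\varepsilon_n .$$

Choose $L=O(1+K^2)$ so that the first error is at most $\beta/4$. Then take $n$ large enough that the second is too. At any time $t\ge L$, the preceding $L$ coins are all tails with probability $2^{-L}$. Thus $E|G(q_t)|\ge2^{-L}\beta/2$.

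By (12),
$$(1-\gamma)\sum_t\gamma^tE\rho_t\ge\gamma^L2^{-L}\beta/4-C\varepsilon_n\ge2^{-L}\beta/8-1/H$$
for all sufficiently large $n$. The requirements on $n$ can be met uniformly for bounded $K$, and $2^{-L}\beta/8\ge e^{-C(1+K^2)}$. Lemma 1 completes the proof. ■

### 4.4 The Robust Bound

*Proof of part 4:* Take $K_0\ge1$, so that $1/n\le\sigma\le1$. Put $f(z)=\sum_j\nu_j\cos(2\pi k_j\cdot z)$. Since $\nu_j\le C\exp(-c\sigma^2|k_j|^2)$,
$$\|f\|_\infty\le C\log n,\qquad|\nabla f|\le C/\sigma,\qquad\|\nabla^2f\|\le C/\sigma^2 .$$
By (4),
$$R(z,a)+Ef(Az+ae_-+\sigma W)\le f(z),$$
with equality at $a=0$.

Let $\underline f(q)$ be the minimum of $f$ on the closed cell $q$, and put $\Delta(z)=f(z)-\underline f([z])$. Then $0\le\Delta\le C/K$. We use $\underline f$ as the potential in Lemma 1.

Under $a=0$ the expected residual is at least $-C/K$, whichever point the adversary chooses. This proves the lower bound. If the adversary always chooses a minimizer of $f$, the expected residual under any control is at most $-E\Delta(z')$, where $z'$ is the next state. It remains to prove that
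$$E\Delta(z_0+\sigma W)\ge c/K\quad\text{for every }z_0\in\mathbb R^2. \tag{13}$$

Let $k_*$ now be the last $k_j$ with $\sigma|k_j|\le1$. Write $e_+\cdot\nabla f=\sum_{k\in\Lambda}b_k\chi_k$. Then $|k_*|\ge c/\sigma$, $|b_{k_*}|\ge c/\sigma$ and $\sum_k|b_k|\le C/\sigma$. For $Z=z_0+M\sigma W$, (3) gives
$$E|\nabla f(Z)|\ge\big|E[(e_+\cdot\nabla f)(Z)\,\chi_{-k_*}(Z)]\big|\ge\big(c-Ce^{-cM^2}\big)/\sigma .$$
Fix a large absolute constant $M$. Since $|\nabla f|\le C/\sigma$, some point $z_*$ within $C\sigma$ of $z_0$ has a gradient $g=\nabla f(z_*)$ with $|g|\ge c/\sigma$.

On a disc of radius $c\sigma$ about $z_*$, the Hessian bound gives $|\nabla f-g|\le|g|/10$. On any cell inside this disc, the mean of $\Delta$ is therefore at least
$$\Big(\frac12-\frac{\sqrt2}{10}\Big)\frac{|g|}{n}\ge\frac cK .$$
For $K\ge K_0$ these cells have total area at least $c\sigma^2$. The density of $z_0+\sigma W$ on them is at least $c/\sigma^2$. This proves (13). ■

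## 5 Conclusions and Further Work

The localization of discretization error seen by [Bagnell *et al.*, 2001] on the mountain car does not extend to Lipschitz systems uniformly in the horizon. At horizons of order $\log n$, the sampled MDP can lose nearly the whole reward range on a problem that the robust controller solves nearly optimally. In the planar example, over horizons much longer than $\log n$, the ratio of noise to cell size governs the accuracy of both methods. The MDP estimate improves much faster with that ratio, but its error is on the optimistic side.

Both examples were constructed for the purpose, and we have not optimized the constants. The first uses the position of the grid, and the second uses a continuum of controls. We do not know whether Theorem 2 holds at every resolution for some area-preserving planar system with finitely many controls. We also do not know whether it extends to general nonlinear hyperbolic dynamics.
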